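\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\dnf}{\mathrm{DNF}^{k,r}}

\begin{document}

\title{Learning Pseudo-Boolean $k$-DNF without a Switching Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raskhodnikova and Yaroslavtsev showed that pseudo-Boolean $k$-DNFs with
constants in $\{0,\dots,r\}$ are agnostically learnable, with membership
queries under the uniform distribution, in time polynomial in $n$,
$k^{O(k\log(r/\eps))}$, $1/\eps$ and $\log(1/\delta)$. We give a short,
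self-contained proof of this theorem that uses no random restrictions,
decision trees or encodings. Their place is taken by one inequality: setting a
function to zero on a subcube of codimension at most $k$ cannot increase a
certain weighted sum of the $L_1$ norms of its discrete derivatives. The proof
also removes $r$ from the exponent. A brief extremal argument recovers the
representation of submodular functions with range $\{0,\dots,k\}$ by
pseudo-Boolean $2k$-DNFs, and with it the application to learning submodular
functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the problem of learning narrow pseudo-Boolean DNF formulas.
Raskhodnikova and Yaroslavtsev~\cite{RY13} studied these formulas in order to
learn \emph{submodular} functions, that is, functions on the subsets of
$[n]=\{1,\dots,n\}$ such that
\[
f(X)+f(Y)\ \ge\ f(X\cup Y)+f(X\cap Y)\qquad\text{for all }X,Y\subseteq[n].
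\]
We identify subsets of $[n]$ with points of $\cube$. Probabilities and
expectations over $\cube$ are uniform, and $\log$ has base~$2$.

\begin{definition}[Pseudo-Boolean DNF]
A \emph{term} is a product of literals $x_i$ or $\bar x_i=1-x_i$ on distinct
variables. Its \emph{width} is the number of literals; the empty term is the
constant $1$. The class $\dnf$ of \emph{pseudo-Boolean $k$-DNFs} consists of
the functions $\max_{t\in[s]}a_tT_t$, where $s$ is arbitrary, each $T_t$ is a
term of width at most $k$, and $a_t\in\{0,\dots,r\}$.
\end{definition}

\paragraph{Structural result.}
The next theorem connects the two classes. We prove it in
Section~\ref{sec:structure} by writing down one term for each point of the
domain.

\begin{theorem}[\cite{RY13}]\label{thm:structure}
If $f:\cube\to\{0,\dots,k\}$ is submodular, then $f\in\mathrm{DNF}^{2k,k}$.
No term needs more than $k$ literals of either sign, and negated literals are
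unnecessary when $f$ is monotone.
\end{theorem}

\paragraph{Learning.}
Our main contribution is a simpler proof of the main theorem of~\cite{RY13},
which concerns the following model.

\begin{definition}[Agnostic learning with membership queries]
An \emph{agnostic learner} for a class $\mathcal C$ is given
$\eps,\delta\in(0,1/2]$ and may query an arbitrary function $f$ on $\cube$.
With probability at least $1-\delta$, it must output a circuit $h$ such that
\[
\Pr[h\ne f]\ \le\ \min_{c\in\mathcal C}\Pr[c\ne f]+\eps .
\]
PAC learning under the uniform distribution is the special case
$f\in\mathcal C$.
\end{definition}

\begin{theorem}\label{thm:main}
For all $k,r\ge1$, the class $\dnf$ has an agnostic learner whose running time
is polynomial in $n$, $r$, $(3k)^{k\log(1/\eps)}$ and $\log(1/\delta)$.
\end{theorem}

The running time in~\cite{RY13} is polynomial in $n$, $k^{O(k\log(r/\eps))}$,
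$1/\eps$ and $\log(1/\delta)$. Theorem~\ref{thm:main} implies this bound for
$k\ge2$, because then $3k\le k^3$ and $r\le k^{\log r}$.
Remark~\ref{rem:labels} removes the polynomial dependence on $r$, and so covers
the literal reading of the bound at $k=1$ too. Together,
Theorems~\ref{thm:structure} and~\ref{thm:main} give the application to
submodular functions.

\begin{corollary}\label{cor:submodular}
Submodular functions with range $\{0,\dots,k\}$ have an agnostic learner whose
running time is polynomial in $n$, $(3k)^{k\log(1/\eps)}$ and
$\log(1/\delta)$.
\end{corollary}

\paragraph{Techniques.}
The difficulty in Theorem~\ref{thm:main} lies in two Fourier estimates, due to
Mansour~\cite{Man95} for Boolean formulas. One bounds the $\ell_1$ norm of the
low-degree coefficients, and the other bounds the $\ell_2$ norm of the rest. To
obtain them, \cite{RY13} extends H{\aa}stad's switching lemma~\cite{Has86} by
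encoding paths in labeled decision trees. Two further arguments then carry
information from random restrictions back to the original function.

We obtain both estimates from the single norm
$N(g)=\sum_S(3k)^{-|S|}\E|D_Sg|$, where $D_S$ is the discrete derivative in the
directions of $S$. The triangle inequality and the binomial theorem show that
\[
N\big((1-T)g\big)+\tfrac13N(Tg)\ \le\ N(g)
\]
for \emph{every} real function $g$ and every term $T$ of width at most $k$
(Section~\ref{sec:norm}). This inequality telescopes over the terms of a
formula, after which each Fourier estimate takes one line. A greedy algorithm
then handles PAC and agnostic learning together (Section~\ref{sec:learning}).
Its only subroutine is the standard search for large Fourier coefficients,
whose proof is included in Appendix~\ref{app:km}.

\subsection{Related work}

\paragraph{Fourier concentration of DNFs.}
The most direct earlier proof of Mansour's $\ell_1$ estimate that we know is by
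Lecomte and Tan~\cite[Section~3]{LT21}. Like us, they start from the inequality
$|\hat g(S)|\le\E|D_Sg|$, which they state in terms of restrictions. They
continue with Razborov's encoding argument, and they take the $\ell_2$ estimate
from the switching lemma. The link between higher derivatives and Fourier tails
appears in Tal~\cite{Tal17}. Oral and Podder~\cite[Section~8.2]{OP26} bound
weighted sums of derivatives by means of decision-tree bounds for random
restrictions.

The closest precedent we know for our induction is the mass argument presented
by Li and Zhong~\cite[Section~3]{LZ26}. There, a randomly restricted CNF is
written as a signed combination of narrower CNFs, and the expected $\ell_1$
mass of the combination is shown not to increase as clauses are added. Our
proof has the same clause-by-clause form. What we add is an explicit norm for
which the step needs no random restriction and which controls both Fourier
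estimates directly.

\paragraph{Agnostic learning.}
For the agnostic case, \cite{RY13} invokes the learner of Gopalan, Kalai and
Klivans~\cite{GKK08}. We argue directly, which lets us treat disagreement error
with $r+1$ labels. The ideas in this step are known. The iteration is the
energy argument of Trevisan, Tulsiani and Vadhan~\cite{TTV09}. Testing a
predictor against its own decisions, as well as against the concept class,
comes from the loss outcome indistinguishability framework of Gopalan, Hu, Kim,
Reingold and Wieder~\cite{GHKRW23}. For Boolean DNFs, Gheorghiu~\cite{Ghe27}
recently gave a faster agnostic learner than ours. It is considerably more
involved, and combines signed expansions of randomly restricted formulas with
reconstruction on a grid of queries.

\paragraph{Submodular functions.}
The original proof of Theorem~\ref{thm:structure} uses the recursive
decomposition of Gupta, Hardt, Roth and Ullman~\cite{GHRU11} and a monotone
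extension due to Lov\'asz. We need neither. Feldman, Kothari and
Vondr\'ak~\cite{FKV13} represent the same functions by decision trees of rank
$2k$, and PAC-learn them faster than Corollary~\ref{cor:submodular} does. That
route does not give Theorem~\ref{thm:main}, since $k$-DNFs need not have
decision trees of bounded rank.

\section{From submodular functions to pseudo-Boolean DNFs}
\label{sec:structure}

This section proves Theorem~\ref{thm:structure}; it is not needed for
Theorem~\ref{thm:main}. We first find the positive literals of the term for a
given point $Y$, and then obtain the negated ones by symmetry.

\begin{lemma}\label{lem:interval}
Let $f:\cube\to\{0,\dots,k\}$ be submodular. Every $Y\subseteq[n]$ has a subset
$A$ with $|A|\le k$ such that $f(Z)\ge f(Y)$ whenever
$A\subseteq Z\subseteq Y$.
\end{lemma}

\begin{proof}
Among the subsets of $Y$ on which $f$ is largest, let $A$ be a minimal one.
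Then $f(A)-f(A\setminus\{i\})\ge1$ for all $i\in A$. By submodularity, when we
build $A$ from $\emptyset$ one element at a time, every step raises $f$ by at
least $1$. Hence $|A|\le k$. If $A\subseteq Z\subseteq Y$, then $Z$ and
$Z'=A\cup(Y\setminus Z)$ have union $Y$ and intersection $A$, so
$f(Z)\ge f(Y)+f(A)-f(Z')\ge f(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix $Y$ and take $A$ from Lemma~\ref{lem:interval}. Apply the lemma also to the
submodular function $X\mapsto f([n]\setminus X)$ and the set $[n]\setminus Y$.
This gives $B\subseteq[n]\setminus Y$ with $|B|\le k$ such that $f(Z)\ge f(Y)$
whenever $Y\subseteq Z\subseteq[n]\setminus B$. Thus every $Z$ with
$A\subseteq Z\subseteq[n]\setminus B$ satisfies
\[
f(Z)\ \ge\ f(Z\cap Y)+f(Z\cup Y)-f(Y)\ \ge\ f(Y).
\]
So the function $f(Y)\prod_{i\in A}x_i\prod_{i\in B}\bar x_i$ is at most $f$
everywhere and equals $f$ at $Y$. The maximum of these functions over all $Y$
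is $f$. If $f$ is monotone, then $f(Z)\ge f(A)\ge f(Y)$ for all $Z\supseteq A$,
and we may take $B=\emptyset$.
\end{proof}

\section{A derivative bound for pseudo-Boolean DNFs}\label{sec:norm}

We begin with standard notation. For $S\subseteq[n]$ and $g:\cube\to\mathbb R$,
let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\E[g\chi_S]$, so that
$g=\sum_S\hat g(S)\chi_S$.

\begin{definition}[Derivatives and the norm $N$]
Let $D_ig=\frac12(g|_{x_i=0}-g|_{x_i=1})$. Let $D_S$ be the composition of the
operators $D_i$ for $i\in S$, with $D_\emptyset g=g$. Put $\lambda=1/(3k)$ and
\[
N(g)=\sum_{S\subseteq[n]}\lambda^{|S|}\,\E|D_Sg| .
\]
\end{definition}

Clearly $N$ obeys the triangle inequality and $N(1)=1$. For a function $c$ on
$\cube$, we write $c_j$ for the indicator of the set $\{x:c(x)=j\}$. The
following lemma takes the place of the switching lemma.

\begin{lemma}\label{lem:formula}
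Every $c\in\dnf$ satisfies $\sum_{j=0}^rN(c_j)\le3$.
\end{lemma}

We prove it by handling one term at a time.

\begin{lemma}\label{lem:term}
For every $g:\cube\to\mathbb R$ and every term $T$ of width at most $k$,
\[
N\big((1-T)g\big)+\tfrac13N(Tg)\ \le\ N(g).
\]
\end{lemma}

\begin{proof}
Let $V$ be the set of variables of $T$. Write each $S\subseteq[n]$ as $A\cup B$
with $A\subseteq V$ and $B\cap V=\emptyset$. We first check that
\[
m_B:=\E|D_{A\cup B}(Tg)|
\]
does not depend on $A$. Let $u$ be $g$ with the variables in $V$ fixed so as to
satisfy $T$. Then $Tg=Tu$, so $D_{A\cup B}(Tg)=D_AT\cdot D_Bu$, a product of
functions of disjoint sets of variables. A literal $\ell$ on $x_i$ has
$\E|\ell|=\E|D_i\ell|=\frac12$. Hence
$\E|D_{A\cup B}(Tg)|=2^{-|V|}\E|D_Bu|$ for every $A$.

Now compare $(1-T)g$ with $g$. The operator $D_B$ commutes with multiplication
by $T$, so $|D_B((1-T)g)|=(1-T)|D_Bg|=|D_Bg|-|D_B(Tg)|$. Using this identity
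when $A$ is empty and the triangle inequality otherwise, we get
\[
\E\big|D_{A\cup B}\big((1-T)g\big)\big|-\E|D_{A\cup B}\,g|\ \le\
\begin{cases}
-m_B&\text{if }A=\emptyset,\\
\phantom{-}m_B&\text{if }A\ne\emptyset.
\end{cases}
\]
Put $M=\sum_B\lambda^{|B|}m_B$ and
$q=\sum_{A\subseteq V}\lambda^{|A|}=(1+\lambda)^{|V|}\le\exp(1/3)<\frac32$.
Summing with weights $\lambda^{|A|+|B|}$ gives
\[
N\big((1-T)g\big)-N(g)\ \le\ -M+(q-1)M\ \le\ -\tfrac12M .
\]
Since $N(Tg)=qM\le\frac32M$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Write $c=\max_{t\in[s]}a_tT_t$ with $a_1\ge\dots\ge a_s$. By appending the
empty term with constant $0$, we may assume $T_s=1$. Then $c(x)$ is the
constant of the first term that $x$ satisfies. Let $G_0=1$ and
$G_t=(1-T_t)G_{t-1}$. The function $T_tG_{t-1}$ indicates that $T_t$ is the
first satisfied term, so $c_j=\sum_{t:\,a_t=j}T_tG_{t-1}$. By
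Lemma~\ref{lem:term},
\[
\sum_{j=0}^rN(c_j)\ \le\ \sum_{t=1}^sN(T_tG_{t-1})
\ \le\ 3\sum_{t=1}^s\big(N(G_{t-1})-N(G_t)\big)\ \le\ 3N(1)=3.\qedhere
\]
\end{proof}

\section{Agnostic learning of pseudo-Boolean DNFs}\label{sec:learning}

This section proves Theorem~\ref{thm:main}. We work with vectors
$v=(v_0,\dots,v_r)$ of real functions on $\cube$, with inner product
$\langle v,w\rangle=\sum_j\E[v_jw_j]$ and norm
$\|v\|=\langle v,v\rangle^{1/2}$. A function $f$ is represented by its vector
of indicators $\vec f=(f_0,\dots,f_r)$, which has $\|\vec f\|\le1$. If $h$ has
range $\{0,\dots,r\}$, then $\|\vec h\|=1$ and
$\langle\vec f,\vec h\rangle=\Pr[f=h]$. Fix the parameters
\[
\tau=3k\lceil\log(12/\eps^2)\rceil,\qquad L=3(3k)^\tau,\qquad
\gamma=1/\lceil12L/\eps\rceil .
\]
The next lemma says that a vector with no large Fourier coefficient has small
correlation with every formula.

\begin{lemma}\label{lem:correlation}
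Let $c:\cube\to\{0,\dots,r\}$ satisfy $\sum_jN(c_j)\le3$. If $\|v\|\le1$ and
$|\hat v_j(S)|\le\theta$ for all $j$ and $S$, then
$\langle v,\vec c\,\rangle\le\theta L+\eps/2$.
\end{lemma}

\begin{proof}
The derivative $D_S\chi_U$ is $\chi_{U\setminus S}$ if $S\subseteq U$ and is
$0$ otherwise. Hence $\E D_Sg=\hat g(S)$ and, by Parseval's identity,
$\E(D_Sg)^2=\sum_{U\supseteq S}\hat g(U)^2$. If $|g|\le1$, then $|D_Sg|\le1$
too, and therefore
\[
N(g)\ge\sum_S\lambda^{|S|}|\hat g(S)|,\qquad
N(g)\ge\sum_S\lambda^{|S|}\E(D_Sg)^2=\sum_U(1+\lambda)^{|U|}\hat g(U)^2 .
\]
Sum these inequalities over $g=c_0,\dots,c_r$. Since $(1+\lambda)^{3k}\ge2$, we
obtain the two Fourier estimates
\[
\sum_j\sum_{|S|\le\tau}|\hat c_j(S)|\le3\lambda^{-\tau}=L,\qquad
\sum_j\sum_{|S|>\tau}\hat c_j(S)^2\le3(1+\lambda)^{-\tau}\le\eps^2/4 .
\]
In the sum $\langle v,\vec c\,\rangle=\sum_{j,S}\hat v_j(S)\hat c_j(S)$, the
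sets with $|S|\le\tau$ thus contribute at most $\theta L$. By Cauchy--Schwarz,
the others contribute at most $\eps/2$.
\end{proof}

Large coefficients are found by the algorithm of Goldreich and Levin and of
Kushilevitz and Mansour.

\begin{theorem}[\cite{GL89,KM93}]\label{thm:km}
Given $0<\theta\le b$, $\eta\in(0,1/2]$ and query access to
$g:\cube\to[-b,b]$, a randomized algorithm running in time polynomial in $n$,
$b/\theta$ and $\log(1/\eta)$ outputs a list that, with probability at least
$1-\eta$, contains every $S$ with $|\hat g(S)|\ge\theta$.
\end{theorem}

Algorithm~\ref{alg:learn} keeps a score $p_j(x)$ for each label $j$ and
predicts the label with the highest score. Let $\chi_{S,j}$ denote the unit
vector that has $\chi_S$ in coordinate $j$ and $0$ elsewhere.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Query access to a function $f$ on $\cube$.}
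\Output{A hypothesis $h:\cube\to\{0,\dots,r\}$.}
$p\leftarrow(0,\dots,0)$\;
\For{$1/\gamma^2$ rounds}{
  Let $h(x)$ be the least $j$ maximizing $p_j(x)$, and let $v=\vec f-p$.\;
  For each $j$, apply Theorem~\ref{thm:km} to $v_j$ with $\theta=3\gamma$ to
    get a list $\mathcal S_j$.\;
  Estimate $\langle v,\phi\rangle$ to within $\gamma$ for each
    $\phi\in\{\vec h\}\cup\{\chi_{S,j}:0\le j\le r,\ S\in\mathcal S_j\}$.\;
  \If{all estimates lie in $[-2\gamma,2\gamma]$}{\Return $h$\;}
  Pick $\phi$ whose estimate lies outside $[-2\gamma,2\gamma]$, and let
    $\sigma$ be the sign of that estimate.\;
  $p\leftarrow p+\sigma\gamma\phi$\;
}
\caption{\textsc{Learn}$(f)$.}\label{alg:learn}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that all lists and estimates are correct. An update uses a unit
vector $\phi$ with $\sigma\langle v,\phi\rangle>\gamma$, so
\[
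\|v-\sigma\gamma\phi\|^2=\|v\|^2-2\gamma\sigma\langle v,\phi\rangle+\gamma^2
<\|v\|^2-\gamma^2 .
\]
Initially $\|v\|\le1$. Hence $\|v\|\le1$ throughout, there are fewer than
$1/\gamma^2$ updates, and the algorithm returns a hypothesis $h$. At that point
$|\langle v,\vec h\rangle|\le3\gamma$, and $|\hat v_j(S)|\le3\gamma$ for all
$j$ and $S$, whether listed or not.

Let $c\in\dnf$. Since $h$ picks the highest score at every point,
$\langle p,\vec c-\vec h\rangle\le0$. Lemmas~\ref{lem:formula}
and~\ref{lem:correlation} now give
\[
\Pr[f=c]-\Pr[f=h]=\langle p+v,\ \vec c-\vec h\rangle
\le\langle v,\vec c\,\rangle-\langle v,\vec h\rangle
\le3\gamma L+\frac\eps2+3\gamma\le\eps ,
\]
which is the required guarantee.

It remains to implement the rounds. We store $p$ as its list of updates and
compute $p(x)$ by replaying them in order. Each update adds
$\pm\gamma\chi_S(x)$ to a specified coordinate, or adds $\pm\gamma$ to the
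first of the currently largest coordinates. So $p$ and $h$ have circuits of
size polynomial in $n$, $r$ and $1/\gamma$, and evaluating $v(x)$ takes one
query to $f$. Moreover, $|v_j|\le b:=1+1/\gamma$ at all times.

We use Theorem~\ref{thm:km} with this $b$ and with
$\eta=\delta\gamma^2/(2r+2)$. Each $\langle v,\phi\rangle$ is the mean of a
random variable bounded by $b$, because $\phi(x)$ has a single nonzero entry,
equal to $\pm1$. By Hoeffding's inequality, polynomially many samples make all
estimates in a round correct except with probability $\delta\gamma^2/2$. Each
round then fails with probability at most $\delta\gamma^2$, and the whole run
with probability at most $\delta$. The running time is polynomial in $n$, $r$,
$\log(1/\delta)$ and $1/\gamma=(3k)^{O(k\log(1/\eps))}$.
\end{proof}

\begin{remark}\label{rem:labels}
The running time can be made independent of $r$, apart from the cost of reading
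and writing a label. Query $f$ at $\lceil\gamma^{-1}\ln(1/(\gamma\delta))\rceil$
random points, and let $J$ consist of $0$ and the labels in $\{0,\dots,r\}$
that were seen. At most $1/\gamma$ labels have $\Pr[f=j]\ge\gamma$, so with
probability at least $1-\delta$ all of them are in $J$. In that case
$|\hat f_j(S)|\le\gamma$ for all $j\notin J$ and all $S$.

Let $c\in\dnf$. Apply Lemma~\ref{lem:correlation} to $\vec f$ with its
coordinates in $J$ set to zero. It gives
$\Pr[f=c\text{ and }c\notin J]\le\gamma L+\eps/2\le\eps$. So replacing the
values of $c$ outside $J$ by $0$ increases its error by at most $\eps$. By the
triangle inequality, the replacement preserves $\sum_jN(c_j)\le3$, which is the
only property of $c$ used above. Running Algorithm~\ref{alg:learn} with label
set $J$ therefore gives excess error at most $2\eps$ with probability at least
$1-2\delta$. Now halve $\eps$ and $\delta$.
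\end{remark}

\appendix
\section{Finding large Fourier coefficients}\label{app:km}

Theorem~\ref{thm:km} is often stated for Boolean functions only, so we give the
usual argument for bounded real functions.

\begin{proof}[Proof of Theorem~\ref{thm:km}]
For $A\subseteq[i]$, let $W_i(A)=\sum_{S:\,S\cap[i]=A}\hat g(S)^2$. Parseval's
identity for the function $z\mapsto\E_y[g(y,z)\chi_A(y)]$ gives
\[
W_i(A)=\E\big[g(y,z)\,g(y',z)\,\chi_A(y)\,\chi_A(y')\big],
\]
where $y,y'\in\{0,1\}^i$ and $z\in\{0,1\}^{n-i}$ are independent and uniform.
So $W_i(A)$ can be estimated by sampling.

Start with the list $\{\emptyset\}$. For $i=1,\dots,n$, estimate $W_i(A)$ and
$W_i(A\cup\{i\})$ to within $\theta^2/4$ for each $A$ on the current list. The
sets whose estimates are at least $\theta^2/2$ form the next list. Abort if it
has more than $4b^2/\theta^2$ members.

Suppose all estimates are correct. Every retained set has
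$W_i(A)\ge\theta^2/4$, and $\sum_AW_i(A)=\E g^2\le b^2$, so we never abort. If
$|\hat g(S)|\ge\theta$, then $S\cap[i]$ is retained at every step, so $S$ is on
the final list. At most $8nb^2/\theta^2$ estimates are made. By Hoeffding's
inequality and a union bound, a number of samples polynomial in $n$, $b/\theta$
and $\log(1/\eta)$ makes all of them correct with probability at least
$1-\eta$.
\end{proof}

\end{document}
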